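# Simulating statistics of (0,1)-matrices with arbitrary given marginals in nearly linear time, from almost every initial matrix

Claude

*Autonomous unpublished manuscript*

SUMMARY. We give a symmetric Markov chain on the $m\times n$ (0,1)-matrices with given marginals and no structural zeros. For any marginals and any statistic, and from all but a fraction $\delta$ of the initial matrices, one run of the chain reproduces the null distribution function of the statistic to within $\delta$. With probability at least $1-\delta$ such a run takes $O(mn\log^7(mn/\delta))$ arithmetic operations, all preparation included. We also answer a question of Rao, Jana and Bandyopadhyay on the number of alternating rectangles.

*Keywords and phrases.* MCMC, conditional test, random (0,1)-matrices, switching, weak Poincaré inequality.

## 1. INTRODUCTION

Many conditional tests compare an observed (0,1)-matrix with a uniformly random matrix having the same marginals. Tests of species co-occurrence and of the Rasch model are two instances. The null distribution is usually unknown and has to be simulated.

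Rao, Jana and Bandyopadhyay (1996) proposed to do this by repeated runs of a switching chain, each started at the observed matrix. On empirical grounds they recommended $3t$ steps per run, where $t$ is the smaller of the number of 1's and the number of 0's. They identified computing time as the main weakness of the method. This raises the question whether one draw of the statistic can be had for about the cost of reading the matrix, whatever the marginals.

Polynomial time samplers for all marginals were given by Jerrum, Sinclair and Vigoda (2004) and by Bezáková, Bhatnagar and Vigoda (2007). Fu, Qin and Wang (2026) recently proved that the chain which resamples two random rows has relaxation time at most $\binom m2$. One such resampling costs order $n$ operations, so this gives order $m^2n$ operations per draw, apart from logarithms, for $m\le n$. We know of no better published bound valid for all marginals.

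In this paper we reduce the cost to $mn$, apart from logarithms. This is a count of arithmetic operations, so it includes the work of finding the switches. The guarantee has three restrictions. It concerns the distribution of a statistic, which may be arbitrary but is fixed in advance. It holds for all but a small fraction of the initial matrices, a fraction on which the cost depends only polylogarithmically. Finally, structural zeros are not allowed.

The proof has two main parts. A sharpened form of the three-row inequality of Fu, Qin and Wang shows how seldom each pair of rows needs to be switched (Section 3). The resulting rates are expensive to compute, but in a typical matrix they can be replaced by averages over a few blocks of rows (Section 4). We combine these facts in Section 5 and count operations in Section 6.

Rao, Jana and Bandyopadhyay also asked whether the largest number of alternating cycles in a class is always at most twice the smallest. We answer this in Section 7.

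## 2. THE MARKOV CHAIN

Let $\mathcal C$ be the non-empty class of (0,1)-matrices with row sums $r_1\ge\dots\ge r_m$ and column sums $c_1\ge\dots\ge c_n$. By transposing we may assume $2\le m\le n$. Expectations, norms and inner products refer to the uniform distribution on $\mathcal C$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

Let $a<b$ be rows of $A\in\mathcal C$. A column is *major* for this pair if its entries in rows $a,b$ are $1,0$, and *minor* if they are $0,1$. Let $v_{ab}$ and $w_{ab}$ be the numbers of major and minor columns, and put $N_{ab}=v_{ab}+w_{ab}$. We use these symbols with the subscripts in either order. Since the rows are sorted, $w_{ab}\le v_{ab}$.

A major and a minor column form an *alternating rectangle*. A *switch* interchanges the 0's and 1's in its four cells. A switch in rows $a,b$ preserves $v_{ab}$ and $w_{ab}$, and changes every other $w_{ai}$ by at most 1.

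### 2.1 Basic step

Fix a positive integer $K$ and put $\Gamma=2\cdot115^2$. The non-empty sets $\{(i-1)2^h+1,\dots,i2^h\}\cap\{1,\dots,m\}$, for $0\le h\le\lceil\log_2m\rceil$, form the nodes of a binary tree. We call them *blocks*.

**Definition.** Fix a row $a$. A block $B$ is *far* if $|a-b|\ge|B|$ for all $b\in B$. For a far block, let $e(B)$ be its row farthest from $a$, and put
$$W_B=\sum_{b\in B}w_{ab}.$$
A far block is *rough* if $W_B>\Gamma|B|(w_{a,e(B)}+K)$. It is *open* if all its far proper ancestors are rough.

Every singleton other than $\{a\}$ is far and is not rough. If $A'$ arises from $A$ by a switch in rows $a$ and $b$, let
$$\lambda_a(A,A')=\sum_B\frac{1+|B|/v_{ab}}{|B|+\max\{W_B(A),W_B(A')\}},\tag{1}$$
where the sum is over the blocks containing $b$ that are open in both $A$ and $A'$. These rates are symmetric. They define a continuous time chain whose generator we denote by $-\mathcal L_a$.

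A *basic step* chooses $a$ uniformly and runs this chain for unit time. Its transition matrix is
$$P=\frac1m\sum_aT_a,\qquad T_a=e^{-\mathcal L_a}.$$
A *run* consists of $K^2m$ basic steps. Its transition matrix $\mathbf P=P^{K^2m}$ is symmetric.

### 2.2 The main result

We charge one unit for an arithmetic operation, a comparison, a memory access, or a uniform or exponential random draw.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every class $\mathcal C$. Let $0<\varepsilon<1/2$ and $K=\lceil C\log(n/\varepsilon)\rceil$.*

*(a) For every $f:\mathcal C\to[0,1]$ we have $\mathrm E(\mathbf Pf-\mathrm Ef)^2\le\varepsilon$.*

*(b) A run can be simulated exactly, with the initial matrix as the only data. If that matrix is uniformly distributed, then with probability at least $1-\varepsilon$ the simulation takes $O(mn\log^7(n/\varepsilon))$ operations.*

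**Corollary.** *Let $Z$ be a real statistic on $\mathcal C$, let $0<\delta<1/2$, and take $\varepsilon=\delta^4/25$. All but a fraction $\delta$ of the matrices $A\in\mathcal C$ have the following two properties. A run from $A$ takes $O(mn\log^7(n/\delta))$ operations with probability at least $1-\delta$. Its final matrix $A^*$ satisfies*
$$\sup_z\big|\Pr\{Z(A^*)\ge z\}-\Pr\{Z\ge z\}\big|\le\delta,$$
*where the second probability is under the uniform distribution.*

*Proof.* The sets $\{Z\ge z\}$ are nested. Take a grid in $[0,1]$ with mesh at most $\delta/2$ and at most $3/\delta$ points, including 0 and 1. For each grid point $y$, choose the largest of these sets with probability at most $y$ and the smallest with probability at least $y$. Every set $\{Z\ge z\}$ lies between two chosen sets whose probabilities differ by at most $\delta/2$.

By (a) and Chebyshev's inequality, the fraction of $A$ for which some chosen set has error above $\delta/2$ is at most $24\varepsilon/\delta^3$. By (b) and Markov's inequality, the time bound fails for a fraction at most $\varepsilon/\delta$. ∎

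Since $\mathbf P$ is symmetric, it can also be used in the exact Monte Carlo tests of Besag and Clifford (1989).

## 3. AN INEQUALITY FOR THREE ROWS

Let $R_{ab}f$ be $f$ minus its conditional expectation given all rows other than $a$ and $b$. Thus $R_{ab}$ is an orthogonal projection. Under this conditioning, the minor columns form a uniform $w_{ab}$-subset of a fixed set of $N_{ab}$ columns.

**Theorem 2.** *There is an absolute constant $\kappa>0$ such that, for $a<i<b$ and $S=R_{ai}+R_{ib}+R_{ab}$, every $f$ satisfies*
$$\|Sf\|^2-\langle f,Sf\rangle\ \ge\ \kappa\,\mathrm E\Big[\frac{w_{ab}}{N_{ab}}\,1_{\{w_{ab}\ge3\}}\,(R_{ab}f)^2\Big].$$

The case $\kappa=0$ is due to Fu, Qin and Wang (2026, Theorem 5.1), and we use it. The separation of counts from column labels in the proof below also follows their paper.

*Proof.* Condition on the other rows and rename the three rows $1,2,3$. Delete the columns with sum 0 or 3. Call the remaining columns *single* or *double* according as their sum is 1 or 2. Let their numbers be $p$ and $q$, and put $n'=p+q$. Throughout the proof, $\{i,j,k\}=\{1,2,3\}$.

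Let $p_i$ count the single columns whose 1 is in row $i$, and $q_i$ the double columns whose 0 is in row $i$. The numbers $d_i=p_i-q_i$ are fixed, and $d_1\ge d_2\ge d_3$. Put $x_i=\min(p_i,q_i)$, so that $p_i=x_i+d_i^+$ and $q_i=x_i+d_i^-$. Then
$$X=x_1+x_2+x_3\qquad\text{and}\qquad Y=X+d_3^++d_1^-$$
are fixed. From the ordering of the $d_i$ we get
$$w_{13}=p_3+q_1\le Y,\qquad w_{12}=p_2+q_1\ge Y-p_3,\qquad Y\le X+\min_i|d_i|\le n'.\tag{2}$$
Also $n'=N_{13}+2x_2+|d_2|\le2N_{13}+2Y$. Hence $Y/n'\ge w_{13}/(3N_{13})$ whenever $w_{13}>0$.

Let $E_i$ be conditional expectation given row $i$, and let $M=E_1+E_2+E_3=3-S$. The cited theorem states that $M\le2$ on functions with mean zero. We may assume $\mathrm Ef=0$, and then
$$\|Sf\|^2-\langle f,Sf\rangle=\langle f,(3-M)(2-M)f\rangle\ \ge\ \Delta:=\langle f,(2-M)f\rangle\ \ge 0.$$
So we may assume $Y\ge3$, and it is enough to prove
$$\Delta\gtrsim(Y/n')\,\|R_{13}f\|^2.\tag{3}$$

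Put $g_i=E_if$ and
$$D=2\sum_i\|g_i\|^2-\Big\|\sum_ig_i\Big\|^2=\langle f,M(2-M)f\rangle\le2\Delta.$$
Since $\|R_{13}f\|^2=\|f\|^2-\|g_2\|^2$, we have $\|R_{13}f\|^2\le\Delta+\min(\|g_1\|^2,\|g_3\|^2)$. Thus (3) follows from
$$D\gtrsim(Y/n')\,\|g_3\|^2.\tag{4}$$

Let $\Pi$ and $\Pi'$ average a function over the permutations of the single and of the double columns respectively. These projections commute with each other and with the $E_i$. We may therefore take $f\ne0$ in one of their joint eigenspaces.

If $\Pi f=0$ then $p\ge2$. If $p=2$, then $Y\ge3$ forces $d_1<0$, so that $X=2$ and $q\ge3$. Interchanging 0's and 1's exchanges single with double columns and reverses the order of the rows, and it leaves (3) unchanged. Hence the following three cases are exhaustive.

*Case A: $\Pi f=0$ and $p\ge3$.* Condition on the double columns. The sets $S_1,S_2,S_3$ of single columns held by the three rows then form a uniform partition with sizes $p_1,p_2,p_3$. Each $g_i$ is a function of $S_i$ with mean zero. Let $G_i$ be its conditional norm and $D_0$ the conditional version of $D$, so that $D=\mathrm ED_0$. We claim that, with $0/0=0$,
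$$D_0\ \ge\ \sum_i\frac{p_jp_k}{p(p_j+p_k)}\,G_i^2.\tag{5}$$

Functions of a subset of fixed size split into components of degrees $\ell=0,1,\dots$, which are non-isomorphic irreducible representations of the symmetric group; see Filmus (2016). The component of degree $\ell$ is spanned by the products
$$\chi(S)=\prod_{h=1}^{\ell}\big(1_{\{y_h\in S\}}-1_{\{z_h\in S\}}\big)$$
over $2\ell$ distinct columns. Different degrees are orthogonal, so it suffices to check (5) in each degree.

In degree 1, write $g_i=\sum_{y\in S_i}h_i(y)$ with $\sum_yh_i(y)=0$. With $|\cdot|$ the Euclidean norm,
$$p(p-1)G_i^2=p_i(p_j+p_k)|h_i|^2,\qquad p(p-1)D_0=\sum_{i<j}p_ip_j|h_i+h_j|^2.$$
Apply the Cauchy–Schwarz inequality to $2h_i=(h_i+h_j)+(h_i+h_k)-(h_j+h_k)$. It shows that $D_0$ is at least four times each term on the right of (5), which gives (5).

In degree $\ell\ge2$, using falling factorials,
$$\mathrm E[\chi(S_j)\mid S_i]=(-1)^\ell\frac{(p_j)_\ell}{(p_j+p_k)_\ell}\,\chi(S_i).$$
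The squared norm of this conditional expectation operator is the product of the displayed factor and the one with $i,j$ interchanged. Hence the conditional inner product of $g_i$ and $g_j$ is at most
$$\frac{p_jG_i}{p_j+p_k}\cdot\frac{p_iG_j}{p_i+p_k}$$
in absolute value. Using $2xy\le x^2+y^2$ we get $D_0\ge\sum_i2p_jp_k(p_j+p_k)^{-2}G_i^2$. This proves (5).

Next condition on row $i$ instead, and let $j<k$. Then $p_k$ is hypergeometric with mean $(p-p_i)w_{jk}/N_{jk}$. If $p-p_i\ge2$, then $v_{jk}\ge N_{jk}/2$ gives
$$E_i\Big[\frac{p_jp_k}{p(p_j+p_k)}\Big]=\frac{(p-p_i-1)\,w_{jk}v_{jk}}{p\,N_{jk}(N_{jk}-1)}\ \ge\ \frac{(p-p_i-1)w_{jk}}{2pN_{jk}}\ \ge\ \frac{E_ip_k}{4p}.\tag{6}$$

Put $\omega=(p_3/p)1_{\{p_3\ge2\}}$. By (5), and (6) with $i=1,2$, we have $\mathrm E[\omega(g_1^2+g_2^2)]\le4D$. The definition of $D_0$ gives $G_3^2\le2D_0+8(G_1^2+G_2^2)$. Therefore
$$\mathrm E[\omega g_3^2]\le34D.$$
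If $p_3>\min(Y,p)/3$, then $p_3\ge2$ and $\omega\ge Y/(3n')$. Otherwise $p-p_3-1\ge p/3$, and $w_{12}\ge2Y/3$ by (2). In that event the left side of (6) with $i=3$ is at least $Y/(9n')$. Adding the contributions of the two events gives $(Y/n')\|g_3\|^2\le111D$, which is (4).

*Case B: $\Pi f=0$, $\Pi'f=f$ and $p=2$.* Let $y,z$ be the single columns. Then $g_i=h_i(1_{\{y\in S_i\}}-1_{\{z\in S_i\}})$ for constants $h_i$. Let $\pi_{ij}$ be the probability that rows $i$ and $j$ hold one single column each. Then
$$D=\sum_{i<j}\pi_{ij}(h_i+h_j)^2\ge\min\pi_{ij}\cdot\sum_ih_i^2,\qquad\|g_3\|^2\le2\max\pi_{ij}\cdot h_3^2.$$
Counting arrangements of the double columns shows that $\pi_{ij}$ is proportional to $1+|d_k|$. This number lies between $Y-1$ and $n'$, so (4) follows.

*Case C: $\Pi f=\Pi'f=f$.* Now $f$ is a function of $(x_1,x_2,x_3)$, whose distribution is proportional to $\prod_i1/(p_i!\,q_i!)$, and $X\ge1$. It suffices to show that $2-\zeta\gtrsim Y/n'$ whenever $Mf=\zeta f$ with $\zeta>0$.

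For a triple of non-negative integers $x_i$ with any sum, define $p_i,q_i$ as above and put
$$\nu_i=p_i+q_i+1,\quad\rho_i=p_iq_i,\quad V_i=\nu_j+\nu_k,\quad\theta_{ij}=\frac{\nu_k}{V_i}+\frac{\rho_j-\rho_k}{V_i(V_i-1)}.$$
Then $\theta_{ij}\ge0$ and $\theta_{ij}+\theta_{ik}=1$.

Suppose that $(x_j,x_k)$ has the above weights, conditioned on $x_j+x_k=s$. Add 1 to $x_j$ with probability $\theta_{ij}$, and to $x_k$ otherwise. We claim that the result has the distribution belonging to the sum $s+1$. To check this, evaluate all quantities at the resulting point, and put $n_j=p_j+q_j$ and $V=n_j+n_k$. The mass arriving there is its weight times $1/(V(V-1))$ times
$$\rho_j(n_kV+\rho_j-\rho_k)+\rho_k(n_jV+\rho_k-\rho_j)=(p_j+p_k)(q_j+q_k)(p_j+q_k)(p_k+q_j).$$
Both $V$ and the right side depend only on $s$, which proves the claim.

Put $h_i(s)=g_i(s+1)-g_i(s)$. These are not all zero, since $\zeta f=\sum_ig_i$. Let $\tilde{\mathrm E}$ refer to the same weights on triples with sum $X-1$, and write $h_i$ for $h_i(x_i)$. Taking differences in $(\zeta-1)g_i=E_i(g_j+g_k)$ and using the claim, we get
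$$(\zeta-1)h_i=-\tilde{\mathrm E}[\theta_{ij}h_j+\theta_{ik}h_k\mid x_i].$$
Let $\gamma_i=\rho_i/\nu_i$, so that $x_i/3\le\gamma_i\le\min(x_i,\nu_i/4)$. The number $\beta_i=V_i+2\gamma_i$ is a function of $x_i$ and is at most $n'$. It follows that
$$(2-\zeta)\,\tilde{\mathrm E}\sum_i\beta_ih_i^2=\tilde{\mathrm E}\,\Phi,\qquad\Phi=\sum_i\beta_ih_i(h_i+\theta_{ij}h_j+\theta_{ik}h_k).$$
So it remains to show that $\Phi\gtrsim Y|h|^2$ at every point, where $|h|^2=\sum_ih_i^2$.

Expanding gives $\Phi=\Phi_0+\sum_j\gamma_jH_j$, where $\Phi_0=\sum_k\nu_k(h_i+h_j)^2$ and
$$H_j=2h_j(h_j+\theta h_i+(1-\theta)h_k)+\alpha h_i(h_j-h_k)+\alpha'h_k(h_j-h_i).$$
Here $\theta=\theta_{ji}$, $\alpha=\nu_j/(\nu_j+\nu_k-1)$ and $\alpha'=\nu_j/(\nu_j+\nu_i-1)$ all lie in $[0,1]$.

Allot to $j$ one half of the term of $\Phi_0$ containing $\nu_j$, and one quarter of each of the other two terms. We have $\nu_j\ge4\gamma_j$, $\nu_k\ge4\gamma_j(1-\alpha)$ and $\nu_i\ge4\gamma_j(1-\alpha')$. Hence $\Phi\ge\sum_j\gamma_jF_j$, where
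$$F_j=H_j+2(h_i+h_k)^2+(1-\alpha)(h_i+h_j)^2+(1-\alpha')(h_k+h_j)^2.$$
This form is affine in $(\theta,\alpha,\alpha')$, so it is enough to examine the corners of the cube. By symmetry we may take $\theta=1$. In the variables $(h_j,h_i,h_k)$, the matrices of $2F_j$ for $(\alpha,\alpha')=(1,1),(1,0),(0,1),(0,0)$ are
$$\begin{bmatrix}4&3&1\\3&4&2\\1&2&4\end{bmatrix},\quad\begin{bmatrix}6&3&2\\3&4&3\\2&3&6\end{bmatrix},\quad\begin{bmatrix}6&4&1\\4&6&3\\1&3&4\end{bmatrix},\quad\begin{bmatrix}8&4&2\\4&6&4\\2&4&6\end{bmatrix}.$$
Their leading minors are positive, the determinants being $20,56,44,104$. Thus $\Phi\gtrsim(\sum_j\gamma_j)|h|^2$.

As $|H_j|\lesssim|h|^2$, this also gives $\Phi\gtrsim\Phi_0\ge(\min_i\nu_i)|h|^2$. Finally, $\sum_j\gamma_j\ge(X-1)/3$ and $\min_i\nu_i\ge1+\min_i|d_i|$. By (2) we get $\Phi\gtrsim Y|h|^2$. ∎

## 4. TYPICAL MATRICES

A real polynomial is *stable* if it has no zero at which all variables have positive imaginary part. We use the following known facts (Borcea and Brändén, 2009; Borcea, Brändén and Liggett, 2009).

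The elementary symmetric polynomials $e_k$ are stable. Stability is preserved by products, differentiation, positive rescaling of variables, substitution of real numbers, and taking the multi-affine part, provided the result is non-zero. If a random set $S$ has a stable generating polynomial, then its membership indicators are pairwise non-positively correlated. Moreover, for every fixed set $J$, the count $|S\cap J|$ is distributed as a sum of independent Bernoulli variables.

These facts apply to the set of 0's in any row $a$ of a uniform matrix. To see this, ignore zero columns and apply $\prod_j\partial_j^{c_j-1}$ to $\prod_{i\ne a}e_{r_i}(y_1,\dots,y_n)$. Take the multi-affine part and replace $y_j$ by $y_j/c_j$. The result is a positive multiple of the generating polynomial of that set. The same holds for columns.

Put $\mu_{ab}=\mathrm Ew_{ab}$. For $a<b$ and $0\le h\le n$, let
$$J_{ab}(h)=\{j\le h:A_{bj}=0\}\cup\{j>h:A_{aj}=1\}.$$
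This set contains all the major columns of the pair.

**Theorem 3.** *(i) The mean $\mu_{ab}$ does not increase as $b$ moves away from $a$ on either side.*

*(ii) For every positive integer $K$, all but a fraction $3m^22^{-K}$ of the matrices in $\mathcal C$ satisfy, for all $a<b$,*
$$(\mu_{ab}+K)/115\ \le\ w_{ab}+K\ \le\ 115(\mu_{ab}+K),\tag{7}$$
$$\min_h|J_{ab}(h)|\lesssim v_{ab}+K.\tag{8}$$

We call the matrices satisfying (7) and (8) *typical*.

*Proof.* Let $i<i'$, and condition on all other rows. Since $w_{ii'}\le v_{ii'}$, the event $A_{ij}=1$ is at least as likely as $A_{i'j}=1$. Now $\mu_{ab}=\sum_j\Pr\{A_{aj}=0,A_{bj}=1\}$. For $a<i<b$, apply this observation to the pairs $(i,b)$ and $(a,i)$. We get $\mu_{ab}\le\mu_{ai}$ and $\mu_{ab}\le\mu_{ib}$, which is (i).

For (7), fix $a<b$ and put $d=r_a-r_b$. In $\prod_je_{c_j}(y_1,\dots,y_m)$, extract the coefficient of $\prod_{i\ne a,b}y_i^{r_i}$, and put $y_a=z$, $y_b=1$. The result has only real zeros. A filling of the other rows that leaves $N$ columns of residual sum 1, and the rest of residual sum 0 or 2, contributes $(1+z)^Nz^{(r_a+r_b-N)/2}$.

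Let $H_i$ count such fillings with $\lfloor N/2\rfloor=i$. Apart from powers of $z$ and $1+z$, our polynomial is $\sum_iH_iy^i$ at $y=(1+z)^2/z$. A non-real $y$ arises from a non-real $z$, so $\sum_iH_iy^i$ has only real zeros. By Newton's inequalities its support is an interval, on which $(i+1)H_{i+1}/H_i$ is non-increasing.

The probability $\pi_k=\Pr\{w_{ab}=k\}$ is proportional to $H_i\binom{d+2k}k$, where $i=k+\lfloor d/2\rfloor$. Therefore
$$\varphi_k:=\frac{(k+1)\pi_{k+1}}{\pi_k}=\frac{(i+1)H_{i+1}}{H_i}\cdot\frac{d+2k+2}{i+1}\cdot\frac{d+2k+1}{d+k+1}.$$
The product of the last two factors lies in $[2,6]$. So $\varphi_{k'}\le3\varphi_k$ for $k\le k'$ in the support.

Let $k_0$ be a mode. Then $\pi_{k+1}\le\pi_k/2$ for $k\ge6k_0+5$, and $\pi_k\le\pi_{k+1}/2$ for $k+1\le k_0/6$. Summing the geometric tails gives $k_0/6-3\le\mu_{ab}\le6k_0+7$. It also gives
$$k_0/6-K\le w_{ab}\le6k_0+5+K$$
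except with probability at most $3\cdot2^{-K}$. These bounds imply (7).

For (8), let $\pi_j^{xy}=\Pr\{A_{aj}=x,A_{bj}=y\}$. Negative correlation in column $j$ and the observation used for (i) give
$$\pi_j^{11}\pi_j^{00}\le\pi_j^{10}\pi_j^{01}\le(\pi_j^{10})^2.$$
The difference $\pi_j^{11}-\pi_j^{00}=\mathrm EA_{aj}+\mathrm EA_{bj}-1$ is non-increasing in $j$, by the same observation for columns. Let $h$ be the last $j$ at which it is positive, or 0 if there is none. Then
$$\mathrm E|J_{ab}(h)|=\sum_j\big(\pi_j^{10}+\min(\pi_j^{11},\pi_j^{00})\big)\le2\,\mathrm Ev_{ab}.$$
The size $U$ of each of the two parts of $J_{ab}(h)$ is distributed as a sum of independent Bernoulli variables. Hence $\mathrm E2^U\le e^{\mathrm EU}$, and $\Pr\{U>2\mathrm EU+K\}\le2^{-K}$. When (7) holds, $\mathrm Ev_{ab}=\mu_{ab}+d\lesssim v_{ab}+K$. This gives (8), and a union bound over the pairs completes the proof. ∎

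## 5. CONVERGENCE

We first prove a weak Poincaré inequality in the sense of Röckner and Wang (2001). The proof squares the generator, as in Caputo (2008) and Fu, Qin and Wang (2026). It then uses the duality familiar from the inequalities of Hörmander (1965) and Brascamp and Lieb (1976).

**Theorem 4.** *For every $f:\mathcal C\to[0,1]$,*
$$\operatorname{Var}f\ \lesssim\ K\sum_a\langle f,(I-T_a)f\rangle+m^4n\,2^{-K}.$$

*Proof.* Put $Q=\sum_{a<b}R_{ab}$ and $Q_a=\sum_{b\ne a}R_{ab}$. Switches connect $\mathcal C$ (Ryser, 1963), so there is $u$ with $Qu=f-\mathrm Ef$.

Expand $\operatorname{Var}f=\|Qu\|^2=\Sigma_2+\Sigma_1+\Sigma_0$, where $\Sigma_s$ collects the inner products for two pairs having $s$ rows in common. Projections for disjoint pairs commute, because the two pairs are independent once their own column sums and the other rows are fixed. Hence $\Sigma_0\ge0$. The term $\Sigma_1$ is the sum, over all triples, of the left side in Theorem 2. With
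$$k_{ab}=1+\kappa(|a-b|-1)\frac{w_{ab}}{N_{ab}}1_{\{w_{ab}\ge3\}},$$
we obtain
$$\sum_{a<b}\mathrm E[k_{ab}(R_{ab}u)^2]\le\operatorname{Var}f,\qquad\sum_a\|Q_au\|^2=2\Sigma_2+\Sigma_1\le2\operatorname{Var}f.\tag{9}$$

We next compare the rates (1) with these weights. Let $A$ be typical, and let $A'$ arise from it by a switch in rows $a,b$. Let $B$ be the highest far block containing $b$ that is not rough in at least one of $A,A'$. Then $B$ is open in both. The switch changes $W_B$ by at most $|B|$ and $w_{a,e(B)}$ by at most 1. So, by Theorem 3(i) and (7),
$$|B|+\max\{W_B(A),W_B(A')\}\lesssim|B|(w_{a,e(B)}(A)+K)\lesssim|B|(w_{ab}+K).$$
Since $|B|\le|a-b|$, it follows that
$$\lambda_a(A,A')\ \gtrsim\ \frac1{w_{ab}+K}\Big(\frac1{|a-b|}+\frac1{N_{ab}}\Big)\ \gtrsim\ \frac1{KN_{ab}k_{ab}}.\tag{10}$$
For the last inequality, use the second term when $w_{ab}\le2$. When $w_{ab}\ge3$, use the first term and $N_{ab}k_{ab}\gtrsim|a-b|w_{ab}$.

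Given the other rows, $N_{ab}$ and $k_{ab}$ are constant. The chain that performs each switch in rows $a,b$ at rate 1 is the Bernoulli–Laplace chain. When it has more than one state, its spectral gap is $N_{ab}$ (Diaconis and Shahshahani, 1987). Thus, for $g:\mathcal C\to[0,1]$,
$$\mathrm E\frac{(R_{ab}g)^2}{k_{ab}}\le\frac12\,\mathrm E\sum_{A'}\frac{(g(A')-g(A))^2}{N_{ab}k_{ab}},$$
where the sum is over switches in rows $a,b$. For typical $A$ we use (10). For other $A$ the sum is at most $n$. Hence
$$\sum_{b\ne a}\mathrm E\frac{(R_{ab}g)^2}{k_{ab}}\lesssim K\langle g,\mathcal L_ag\rangle+m^3n\,2^{-K}.\tag{11}$$

Now write
$$2\operatorname{Var}f=\sum_a\langle f,Q_au\rangle=\sum_a\sum_{b\ne a}\langle R_{ab}T_af,R_{ab}u\rangle+\sum_a\langle f-T_af,Q_au\rangle.$$
By the Cauchy–Schwarz inequality and (9),
$$\operatorname{Var}f\lesssim\sum_a\sum_{b\ne a}\mathrm E\frac{(R_{ab}T_af)^2}{k_{ab}}+\sum_a\|f-T_af\|^2.$$
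Apply (11) with $g=T_af$. For $x\ge0$, both $xe^{-2x}$ and $(1-e^{-x})^2$ are at most $1-e^{-x}$. So $\langle T_af,\mathcal L_aT_af\rangle$ and $\|f-T_af\|^2$ are both at most $\langle f,(I-T_a)f\rangle$. ∎

*Proof of Theorem 1(a).* Let $C_1\ge1$ be the constant in Theorem 4. The matrix $P$ has spectrum in $[0,1]$, so
$$\operatorname{Var}(Pf)\le\operatorname{Var}f-\langle f,(I-P)f\rangle\le\Big(1-\frac1{C_1Km}\Big)\operatorname{Var}f+\frac{m^4n2^{-K}}{Km}.$$
Also $Pf$ takes values in $[0,1]$. Iterating gives $\operatorname{Var}(\mathbf Pf)\le e^{-K/C_1}+C_1m^4n2^{-K}$. This is at most $\varepsilon$ if $C$ is large enough. ∎

## 6. SOME PRACTICAL CONSIDERATIONS

The chain at row $a$ is simulated as follows. The alternating rectangles are never listed.

**Algorithm.**

1. Set the clock to 0.
2. Descend the tree to find the open blocks.
3. Give each open block $B$ the rate $(n+|B|)W_B/(|B|+W_B)$. Advance the clock by an exponential time with the total rate. If the total rate is 0 or the clock exceeds 1, stop. Otherwise choose $B$ in proportion to its rate.
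4. Choose uniformly one of the $W_B$ pairs $(b,k)$ such that $b\in B$ and column $k$ is minor for rows $a,b$.
5. With probability $n/(n+|B|)$, choose $j$ uniformly among all columns, and go to 3 if it is not major for rows $a,b$. With the remaining probability, choose $j$ uniformly among the major columns.
6. Let $A'$ result from the switch in rows $a,b$ and columns $j,k$. If $B$ is open in $A'$, replace $A$ by $A'$ with probability
$$\frac{|B|+W_B(A)}{|B|+\max\{W_B(A),W_B(A')\}}.$$
Go to 2.

Multiplying the probabilities in steps 3 to 6 gives exactly the rates (1).

*Proof of Theorem 1(b).* Note that $\log n\lesssim K$. Throughout the run we keep the column sums of every block, and a tree of partial sums for every row. These take $O(mn)$ operations to set up and $O(K)$ to update after a switch.

When a block $B$ first becomes open in a basic step, we compute $w_{a,e(B)}$. We also build a tree of partial sums over the columns, in which the weight of column $k$ is the number of $b\in B$ for which $k$ is minor. This weight is determined by $A_{ak}$ and the sum of column $k$ in $B$. The construction therefore costs $O(n)$. We maintain these data until the basic step ends, at a cost of $O(K)$ per block and per switch, since only two columns change.

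Suppose for the moment that every matrix visited is typical.

*Only $O(K^2)$ blocks become open in a basic step.* Let $B$ be rough in some typical matrix, and let $b$ be its row nearest to $a$. By Theorem 3(i), (7) and the choice of $\Gamma$,
$$\mu_{ab}+K>2(\mu_{a,e(B)}+K).$$
The means are monotone and lie in $[0,n]$. So there are only $O(K)$ such blocks on each level of the tree. At most three blocks on each level are not far. Every open block is a child of a block of one of these two kinds, and the assertion follows.

*One pass through steps 2 to 6 costs $O(K^3)$ on average, apart from constructions.* In step 4 we choose $k$ from the tree of $B$, and then choose $b$ by descending through the sub-blocks of $B$. Step 6 involves only $B$ and its ancestors. The updates after a switch cost $O(K^3)$.

It remains to choose a uniform major column in step 5. Name the two rows so that $a<b$. As $h$ increases, the first part of $J_{ab}(h)$ grows and the second shrinks. By binary search we find the least $h$ at which the first part is at least as large as the second. One of $h$ and $h-1$ then minimizes $|J_{ab}|$ to within a factor 2. We draw uniformly from the smaller of these two sets until we get a major column. Each draw costs $O(K)$. By (8) and $v_{ab}\ge1$, it succeeds with probability $\gtrsim1/K$.

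The total rate in step 3 is $O(nK^2)$. Thus, until the run meets a matrix that is not typical, the number of passes is dominated by a Poisson variable with mean of order $mnK^4$. The numbers of draws are dominated by independent geometric variables with mean $O(K)$. By Chernoff's bound, the total cost is $O(mnK^7)$ except with probability at most $\varepsilon/2$.

Finally, the run is stationary, and the total switching rate in any matrix is $O(mn)$. By Theorem 3, the probability of meeting a matrix that is not typical is $O(m^22^{-K}\cdot K^2m\cdot mn)$. This is at most $\varepsilon/2$ if $C$ is large enough. ∎

The means $\mu_{ab}$ occur only in the analysis, which is why no pilot study is needed.

## 7. COMPARISON WITH OTHER METHODS

### 7.1 Uniform choice of a rectangle

The chain of Rao, Jana and Bandyopadhyay gives all alternating rectangles of the current matrix the same probability. The following example shows that $3t$ such steps need not suffice.

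**Example.** Let $h$ be even, and consider the matrices
$$\begin{bmatrix}U&\mathbf 1\\\mathbf 0&V\end{bmatrix},$$
where $U$ is $h\times h$ with all marginals $h/2$, and $V$ is a $2\times2$ permutation matrix. The marginals force the two constant blocks. By the proof of Theorem 5(ii) below, $U$ always has at least $h^4/32$ alternating rectangles. So $V$ is unchanged after $3t=O(h^2)$ steps with probability $1-O(h^{-2})$, although its two values are equally likely in $\mathcal C$.

The same authors observed that in their examples the number of alternating cycles varied over the class by a factor of at most 2. They asked whether this always holds, and whether it has a theoretical basis.

**Theorem 5.** *(i) For $2\le k\le m$, there is a class of $m\times2k$ matrices in which the ratio of the largest to the smallest number of alternating rectangles is $k(m-1)/(m+k-2)$. In particular the ratio is unbounded.*

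*(ii) If all row sums are equal, all column sums are equal and $|\mathcal C|>1$, then the ratio is less than 2. The constant 2 is best possible.*

*Proof.* (i) Take all row sums equal to $k$, with $k$ columns of sum 1 and $k$ columns of sum $m-1$. If row $a$ has $x_a$ 1's in the first group of columns, then it has $x_a$ 0's in the second. Every non-negative integer vector with $\sum_ax_a=k$ occurs, and $v_{ab}=w_{ab}=x_a+x_b$. The number of alternating rectangles is
$$\sum_{a<b}(x_a+x_b)^2=(m-2)\sum_ax_a^2+k^2.$$
Its extreme values are $k(m+k-2)$ and $(m-1)k^2$.

(ii) Let the sums be $r$ and $c$. By interchanging 0's and 1's we may assume $c\le m/2$. We have $v_{ab}=w_{ab}\le r$, and the average of the $w_{ab}$ is always $\bar w=r(m-c)/(m-1)>r/2$. The number $\sum_{a<b}w_{ab}^2$ of alternating rectangles therefore lies between $\binom m2\bar w^2$ and $\binom m2\bar wr$.

For sharpness, take $2h\times2h$ matrices with all marginals $h$, where $h$ is a power of 2. Two diagonal blocks of 1's give $h^4$ rectangles. If $H$ is a Hadamard matrix of order $h$, then $\left[\begin{smallmatrix}H&-H\\-H&H\end{smallmatrix}\right]$, with $-1$ replaced by 0, gives $(h^4+h^3)/2$. ∎

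For $m=6$ and $k=3$, the extremes in (i) are 21 and 45. These examples also answer the question for square matrices with structurally zero diagonal. Regard the rows as sources and the columns as sinks of a digraph; the rectangles are then the same, and there are no alternating hexagons.

### 7.2 Later methods

The two-row resampling chain is due to Verhelst (2008) and Strona et al. (2014). In the Example it needs order $h^2$ resamplings to change $V$, each costing order $h$ operations. So the cubic cost quoted in Section 1 is really incurred by that chain, whereas our method takes $O(h^2\log^7h)$ operations at fixed accuracy. On the other hand, the bound of Fu, Qin and Wang has no exceptional initial matrices. Their chain can be used once to supply a starting point for ours.

Under restrictions on the degrees, stronger conclusions than ours are known. Arman, Gao and Wormald (2021) give exact samplers with linear expected time for sufficiently sparse degrees. Tikhomirov and Youssef (2023) prove sharp functional inequalities for sparse regular marginals. Robertson (2026) obtains nearly linear mixing for undirected graphs of small maximum degree.

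The Snake algorithm of Nie, Wang and Zhang (2026) does little work per changed entry in several regimes. Its bound for general marginals comes from comparison with the switch chain. For matchings, Miao and Yin (2026) use non-uniform learned rates and a weak Poincaré inequality to get fast mixing from warm starts, which is similar in spirit to Section 5.

## 8. CONCLUSIONS

For all marginals without structural zeros, the null distribution of any given statistic can be simulated from almost every observed matrix at a cost of $mn$ times a polylogarithmic factor per draw. For dense matrices this is the cost of reading the data, apart from that factor.

We have not proved that the whole matrix becomes uniform in total variation in this time from a fixed start. Nor have we replaced $mn$ by $t$ for sparse matrices. The structurally zero diagonal, needed for reciprocity in social networks, is not covered, since the proof of Theorem 2 requires all cells of the three rows to be free. We have made no attempt to optimize the constants or the power of the logarithm.
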